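# The 1/ε Bound for Asynchronous Block Descent Is Sharp up to Logarithms on a Fixed Sparse Regression Problem in Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cannelli, Facchinei, Kungurtsev and Scutari proved that their asynchronous successive convex approximation method, with a small fixed stepsize, brings the expected squared stationarity residual below $\epsilon$ in $O(1/\epsilon)$ iterations. Their nonconvex test problem, least squares with a logarithmic or exponential penalty, satisfies a Łojasiewicz inequality, which suggests a better exponent. We show that there is none. We construct one box-constrained instance in three variables on which the expected squared residual is at least $c/(k\log^{3/2}k)$ at every iteration $k\ge2$. This holds with uniform sampling and no delays, for each stepsize in $(0,1]$ and an open set of starting points. If the block probabilities depend on the history, as their model allows, an arbitrarily small bias makes the expected squared residual dominate a multiple of any prescribed summable sequence. Conversely, on every box-constrained instance with normalized columns, bounded delays and a small stepsize make this sequence summable. Under the same conditions, the expected *number* of iterates with squared residual above $\epsilon$ is only $O(\epsilon^{-1/2})$.

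## 1 Introduction

Complexity guarantees for randomized and asynchronous block methods are usually stated in expectation. Cannelli et al. [4,5] obtain such a guarantee for the method AsyFLEXA, in a model where the law of the next block and of its delays may depend on the whole past. They bound by $O(1/\epsilon)$ the first iteration $K_\epsilon$ at which the expected squared stationarity residual is at most $\epsilon$. In [4] they suggest that this order is tight, but give no lower bound.

We examine the question on the problem used for the nonconvex experiments of [4]:

$$
\min_{x\in\mathcal X}\ F(x)\triangleq\|Ax-b\|^2+\lambda\sum_{i=1}^N h(|x_i|),\qquad \mathcal X\triangleq[-B,B]^N. \tag{1}
$$

The box supplies the compactness required by the theory in [4]. All norms without a subscript are Euclidean.

**Assumption A.**

- **(A1)** $\lambda,B>0$, and the columns of $A$ have unit norm.
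- **(A2)** For some $\theta>0$, either $h(s)=1-e^{-\theta s}$ or $h(s)=\log(1+\theta s)/\log(1+\theta)$.

There is good reason to expect a better exponent on any fixed instance of (1). The objective has the Kurdyka–Łojasiewicz (KL) property, so the usual deterministic descent methods have summable residuals [1,17] and need only $o(\epsilon^{-1/2})$ iterations. We prove that this gain survives randomness and delays along sample paths, but that it can be lost entirely in mean square.

1. On one instance with $N=3$, with uniform sampling and no delays, $K_\epsilon\ge c\,\epsilon^{-1}\log^{-3/2}(1/\epsilon)$ for an open set of starting points (Theorem 1).
2. On the same instance, history-dependent probabilities arbitrarily close to $1/3$ make the decay as slow as any given summable sequence (Theorem 2).
3. On every instance, with bounded delays, block probabilities bounded away from zero and a small stepsize, $K_\epsilon=o(1/\epsilon)$. The expected number of iterates with squared residual above $\epsilon$ is $O(\epsilon^{-1/2})$ (Theorem 3).

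Together, the last two results show that $o(1/\epsilon)$ is the best asymptotic bound on $K_\epsilon$ that holds throughout the model of [4], even for a single instance of (1).

Earlier lower bounds of comparable order use hard functions of a different kind. The slow examples for steepest descent in [7] are built by interpolation along an unbounded sequence of iterates. In [6] both the function and its dimension depend on $\epsilon$. Gratton, Sim and Toint [14] observed that $O(\cdot)$ improves to $o(\cdot)$ on a fixed function. The closest work is that of Hinder and Jiang [16], who show that this $o(\cdot)$ is sharp along a subsequence of iterations, using functions on an infinite-dimensional Hilbert space.

The bounds in [6,16] apply to whole classes of algorithms, while ours concern one method. On the other hand, ours hold at every iteration, on a compact set in $\mathbb R^3$, and for a standard objective that is analytic in the region that matters. We know of no earlier example with these properties, and the results of [1,17] exclude one for deterministic gradient descent.

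The example also bears on the use of the KL property for stochastic methods. Davis [10] obtains KL rates for asynchronous PALM with a deterministic block order, and only subsequential convergence with a random one. For stochastic KL and error bound analyses see [9,13,20]. A KL inequality in expectation is used, for a different algorithm, in [11]. In our example the expected distance from the iterate to its own limit is at least $c/\sqrt{\log k}$ (Corollary 1). So, for randomized coordinate descent, the KL property alone gives no polynomial rate for this expectation.

The cause is a single *degenerate* saddle point. It differs from the chain of strict saddles in [12], and it lies outside the scope of strict saddle avoidance results such as [8].

Section 2 recalls the method, Section 3 states the results, Section 4 constructs the instance, and Section 5 concludes. The theorems are proved in the Appendix.

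## 2 Algorithm

Put $\lambda_0\triangleq\lambda h'(0)$, $G(x)\triangleq\lambda_0\|x\|_1$ and $f\triangleq F-G$. Then $f$ is the sum of $\|Ax-b\|^2$ and a separable concave function, and $\nabla f$ has a Lipschitz constant $L_f$ on $\mathcal X$.

The blocks are scalar. The surrogate of [4, Sec. 4.3] keeps the least squares term, linearizes the concave term and adds a proximal term with weight $\tau\ge0$, which we hold fixed. With $\mu\triangleq2+\tau$, A1 gives the best response

$$
\hat x_i(x)\triangleq\operatorname*{argmin}_{|s|\le B}\Big\{\partial_if(x)(s-x_i)+\frac\mu2(s-x_i)^2+\lambda_0|s|\Big\}. \tag{2}
$$

> **Algorithm 1 (AsyFLEXA for (1)).** Choose $x^0\in\mathcal X$ and $\gamma\in(0,1]$, and set $x^l=x^0$ for $l<0$. For $k=0,1,\dots$:
>
> (S.1) An index $i^k$ and a delay vector $d^k$ are drawn.
>
> (S.2) Form $\tilde x^k=(x_1^{k-d_1^k},\dots,x_N^{k-d_N^k})$.
>
> (S.3) For $i=i^k$ set $x_i^{k+1}=x_i^k+\gamma(\hat x_i(\tilde x^k)-x_i^k)$. Keep the other coordinates.

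**Assumption B (On the index-delay process).**

- **(B1)** $0\le d_i^k\le\delta$ for all $i$ and $k$.
- **(B2)** Given $(i^l,d^l)_{l<k}$, each value of $i^k$ has probability at least $p_{\min}>0$.
- **(B3)** $\tilde x^k_{i^k}=x^k_{i^k}$.

These correspond to D1, D2 and D4 in [4]. Our lower bounds use zero delays, and then D3 of [4] follows from B2. Problem (1) with the surrogate (2) satisfies the other assumptions of [4]. Thus [4, Theorem 1] applies to our examples whenever $\gamma$ is small.

## 3 Complexity

We use the stationarity residual of [4],

$$
M_F(x)\triangleq x-\operatorname*{argmin}_{y\in\mathcal X}\Big\{\nabla f(x)^T(y-x)+G(y)+\tfrac12\|y-x\|^2\Big\},
$$

and set $K_\epsilon\triangleq\min\{k:\mathbb E\|M_F(x^k)\|^2\le\epsilon\}$. The map $M_F$ is continuous. It vanishes exactly at the stationary points, which are the fixed points of $\hat x$.

**Theorem 1.** *Fix either penalty in A2 and any $\theta,\lambda>0$. There is an instance of (1) with $N=3$, satisfying Assumption A, with the following property. For every $\tau\ge0$ and $\gamma\in(0,1]$ there is a nonempty open set $\mathcal U\subset\mathcal X$ such that, if $x^0\in\mathcal U$, the delays are zero, and the indices are independent and uniform, then for some $c>0$*

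$$
\mathbb P\big(\|M_F(x^k)\|\ge c\big)\ge\frac{c}{k\log^{3/2}k}\qquad\text{for all }k\ge2. \tag{3}
$$

*Consequently $K_\epsilon\ge c'\epsilon^{-1}\log^{-3/2}(1/\epsilon)$ for some $c'>0$ and all small $\epsilon$.*

**Theorem 2.** *Take the instance of Theorem 1, and let $\tau\ge0$, $\gamma\in(0,1]$ and $\eta\in(0,1/6]$. There is a nonempty open set $\mathcal U\subset\mathcal X$ with the following property. For every $x^0\in\mathcal U$ and every summable sequence $\pi_k\ge0$, there are $c>0$ and a process with zero delays such that*

$$
\big|\mathbb P(i^k=i\mid i^0,\dots,i^{k-1})-\tfrac13\big|\le\eta\qquad\text{for all }i,k, \tag{4}
$$

*and $\mathbb E\|M_F(x^k)\|^2\ge c\,\pi_k$ for all $k\ge0$.*

The next result shows that summability cannot be dropped. It also identifies a criterion for which the exponent does improve.

**Theorem 3.** *Let Assumptions A and B hold, with $N$ arbitrary, and let $\gamma\in(0,1]$ satisfy $2\gamma\delta L_f<\mu$. There is a constant $C$, depending only on the instance and on $\tau,\gamma,\delta$, such that*

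$$
\sum_{k\ge0}\mathbb E\big(\|M_F(x^k)\|+\|x^{k+1}-x^k\|\big)\le C/p_{\min}. \tag{5}
$$

*In particular:*

- *(a) $x^k$ converges almost surely to a stationary point $x^\infty$;*
- *(b) the expected number of $k$ with $\|M_F(x^k)\|^2>\epsilon$ is at most $C/(p_{\min}\sqrt\epsilon)$;*
- *(c) $\sum_k\mathbb E\|M_F(x^k)\|^2<\infty$ and $K_\epsilon=o(1/\epsilon)$.*

*Proof.* The three theorems are proved in the Appendix. ∎

**Remark 1.** In the setting of Theorem 1, the expected time for the squared residual to fall below $\epsilon$ is $O(\epsilon^{-1/2})$. The time for its expectation to fall below $\epsilon$ is $\epsilon^{-1+o(1)}$. The gap comes from rare sample paths that look converged for a long time and then move again.

**Remark 2.** The lower bounds do not rely on an aggressive stepsize. The instance is the same for all $\gamma$ and $\tau$, although $\mathcal U$ and the constants depend on them.

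**Corollary 1.**

*(a) In the setting of Theorem 1, there is $c>0$ such that, for all large $k$,*

$$
\mathbb P\big(F(x^k)-F(x^\infty)\ge c\big)\ge c/\sqrt{\log k}.
$$

*Hence $\mathbb E[F(x^k)-F(x^\infty)]$ and $\mathbb E\|x^k-x^\infty\|$ are both $\Omega(1/\sqrt{\log k})$.*

*(b) In the setting of Theorem 2, let $x^0\in\mathcal U$ and $0\le K(\epsilon)=o(1/\epsilon)$. Some process with zero delays satisfying (4) has $K_\epsilon>K(\epsilon)$ along a sequence $\epsilon\to0$.*

*Proof.* (a) By (27) and (28) below with $\delta=0$, the values $F(x^j)$ do not increase. Moreover, with conditional probability at least $1/3$, step $j$ lowers $F$ by at least a constant times $\|M_F(x^j)\|^2$. By (3), there is $c_1>0$ such that step $j$ lowers $F$ by at least $c_1$ with probability at least $c_1/(j\log^{3/2}j)$.

The number of such steps $j\ge k$ therefore has expectation $\Omega(1/\sqrt{\log k})$. It never exceeds $(F(x^0)-\min_{\mathcal X}F)/c_1$, so it is nonzero with probability $\Omega(1/\sqrt{\log k})$. The last claim follows because $F$ is Lipschitz on $\mathcal X$.

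(b) Choose $\epsilon_n\to0$ with $\epsilon_n(K(\epsilon_n)+1)\le4^{-n}$. Apply Theorem 2 to the summable sequence $\pi_k=\sum_n2^n\epsilon_n\mathbf 1\{k\le K(\epsilon_n)\}$. Then $K_{\epsilon_n}>K(\epsilon_n)$ once $c2^n>1$. ∎

## 4 A Hard Instance of Nonconvex Sparse Learning

### 4.1 Construction

Both penalties satisfy $h''<0<h'''$, and both derivatives tend to zero at infinity. Fix $x_3^*>0$ with $\lambda|h''(x_3^*)|<2$. For $x_1^*=x_2^*\ge x_3^*$ define

$$
m_1=m_2\triangleq\sqrt{2+\lambda h''(x_1^*)},\qquad m_3\triangleq-\sqrt{2+\lambda h''(x_3^*)},\qquad a_i\triangleq\tfrac\lambda2h'''(x_i^*),
$$

and $r\triangleq2m_1/|m_3|\ge2$. We choose $x_1^*$ so that

$$
a_3/a_1=2(1+r^2)/r^3. \tag{6}
$$

At $x_1^*=x_3^*$ the two sides of (6) equal $1$ and $5/4$. As $x_1^*\to\infty$ the left side tends to infinity, while the right side stays at most $5/4$. So a solution exists by continuity.

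The matrix $mm^T-\lambda\operatorname{diag}(h''(x_i^*))$ is positive definite, and its diagonal entries equal $2$. Write it as $2A^TA$, with $A\in\mathbb R^{3\times3}$ invertible. The columns of $A$ then have unit norm. Choose $b$ so that $\nabla F(x^*)=0$, and let $B=x_1^*+1$. Taylor expansion of $h'$ gives

$$
\partial_iF(x^*+w)=m_i\,m^Tw+a_iw_i^2+O(\|w\|^3). \tag{7}
$$

The Hessian at $x^*$ is $mm^T$. Its kernel $m^\perp$ has the orthonormal basis $e_t=(1,1,r)/\sqrt{2+r^2}$ and $e_z=(1,-1,0)/\sqrt2$. For $w=te_t+ze_z$, (6) gives

$$
\frac13\sum_ia_iw_i^3=\beta\Big(\frac{t^3}3+\frac{tz^2}2\Big),\qquad\beta\triangleq\frac{2a_1}{\sqrt{2+r^2}}. \tag{8}
$$

Near $x^*$ neither the box nor the kink of $G$ is active. There $M_F=\nabla F$, and an update without delay reads

$$
x_i\leftarrow x_i-\alpha\,\partial_iF(x),\qquad\alpha\triangleq\gamma/\mu,\qquad0<\alpha m_i^2<1. \tag{9}
$$

### 4.2 Mechanism

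This subsection is only a guide to the proof. After rescaling, the mean motion in the plane $m^\perp$ follows the gradient flow of the cubic in (8):

$$
(\dot t,\dot z)=Z(t,z)\triangleq\big(-t^2-z^2/2,\ -tz\big). \tag{10}
$$

The positive $t$-axis flows into the origin, and (6) makes the angle $\phi$ to this axis neutrally stable to first order. A trajectory starting at a small angle $\phi$ needs a time of roughly $e^{1/\phi^2}$ to pass the origin. It then reaches a region where the gradient is of constant size.

Sampling noise spreads the angle, so passage after time $k$ should have probability of order $(\log k)^{-1/2}$. Differentiating in $k$ suggests (3).

A tail estimate would not bound $K_\epsilon$, because the passage times could avoid some values of $k$. We need a lower bound at every $k$, from a deterministic starting point and with three-valued noise. To obtain it, we bias the sampling so as to steer the iterates along the trajectory that passes at time $k$. We then bound the likelihood ratio of the biased law.

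**Remark 3.** The proofs of Theorems 1 and 2 use only (7)–(9) and the fact that stationary points are fixed. They therefore also apply to projected random coordinate descent, with any stepsize $\alpha\in(0,1)$, on the polynomial

$$
\tfrac12(x_1+x_2-x_3)^2+\tfrac13(4x_1^3+4x_2^3+5x_3^3),\qquad x\in[-1,1]^3.
$$

## 5 Conclusions

The exponent in the complexity bound of [4] cannot be lowered, even for one three-variable instance of that paper's sparse learning problem and without delays. In the full history-dependent model, $o(1/\epsilon)$ is the best asymptotic bound. The expected hitting time, by contrast, is $O(\epsilon^{-1/2})$ under the conditions of Theorem 3.

For uniform sampling a small gap remains. Theorem 1 gives the lower bound $c/(k\log^{3/2}k)$, while Theorem 3 excludes $c/(k\log k)$. Our instance is degenerate by design, and we make no claim about generic data or diminishing stepsizes.

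## 6 Appendix

### 6.1 Preliminaries

Sections 6.1 and 6.2 concern the instance of Section 4, with zero delays and fixed $\alpha$. Here $\mathbb P$ is the law of independent uniform indices, and $\mathbb E_j$ is expectation under $\mathbb P$ given $i^0,\dots,i^{j-1}$.

There are two parameters, a radius $\rho_0$ and a target iteration $k$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the instance and on $\alpha$. They do not depend on $\rho_0$, $k$, $j$ or the sample path. We write $\tilde O(\rho^p)$ for a quantity bounded by $C\rho^p\log^C(1/\rho)$. We first take $\rho_0$ small in terms of these constants, and then $k$ large in terms of $\rho_0$.

**1. Local form of the iteration.** Let $\Pi$ be the orthogonal projection onto $m^\perp$, and put

$$
u\triangleq\tfrac{\alpha\beta}3(x-x^*),\qquad\zeta\triangleq\Pi u,\qquad y\triangleq m^Tu,\qquad g_i(\zeta,y)\triangleq\alpha m_iy+\tfrac{3a_i}\beta(e_i^T\zeta)^2.
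$$

Here $e_1,e_2,e_3$ is the standard basis. We identify $m^\perp$ with the $(t,z)$-plane.

Suppose that $\zeta=O(\rho)$ and $y=O(\rho^2)$, where $\rho\le\rho_0$. Then (7) gives $\frac{\alpha^2\beta}3\partial_iF(x)=g_i(\zeta,y)+O(\rho^3)$. By (9), an update of coordinate $i$ produces

$$
\zeta^+=\zeta-g_i(\zeta,y)\Pi e_i+O(\rho^3),\qquad y^+=y-m_ig_i(\zeta,y)+O(\rho^3). \tag{11}
$$

From (8) and $\Pi m=0$ we get, for all $\zeta$ and $y$,

$$
-\frac13\sum_ig_i(\zeta,y)\Pi e_i=Z(\zeta),\qquad\|Z(\zeta)\|\ge\tfrac12\|\zeta\|^2. \tag{12}
$$

Each map $y\mapsto y-m_ig_i(\zeta,y)$ is a contraction with factor at most $\chi\triangleq\max_i(1-\alpha m_i^2)\in(0,1)$.

**2. The reference trajectory.** Consider a solution of (10) with $z>0$. Put $q\triangleq t/z$, $\langle q\rangle\triangleq\sqrt{1+q^2}$ and $\rho\triangleq\|(t,z)\|$. Direct differentiation gives

$$
\dot q=-z/2,\qquad z=z_*e^{q^2},\qquad\rho=z\langle q\rangle,\qquad\rho\,ds=-2\langle q\rangle\,dq,
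$$

where $s$ is time and $z_*>0$ is constant along the solution.

Let $\bar\zeta(s)$ be the solution that starts with $\rho=\rho_0$ and $q=q_0>0$. We choose $q_0$ so that $q$ reaches $-q_0$ at time $k$, that is,

$$
k=\frac2{\rho_0}\langle q_0\rangle e^{q_0^2}\int_{-q_0}^{q_0}e^{-q^2}dq. \tag{13}
$$

The right side increases continuously from $0$ to $\infty$. So $q_0$ exists and tends to infinity with $k$. We take $k$ so large that $q_0\ge1$ and $\|\bar\zeta(0)-\rho_0e_t\|\le\rho_0^3$.

A subscript $j$ denotes the value along $\bar\zeta$ at time $j$. We have $\rho\le\rho_0=\rho_k$ on $[0,k]$. Since $\dot\rho=O(\rho^2)$, the radius changes by a factor $1+O(\rho)$ in unit time. Using $\rho\le\rho_0e^{q^2-q_0^2}$, we obtain

$$
\sum_{j=0}^k\rho_j^{5/4}\le C\rho_0^{1/4}\int_0^{q_0}\langle q\rangle e^{(q^2-q_0^2)/4}dq\le C\rho_0^{1/4}. \tag{14}
$$

**3. The linearized flow.** The Jacobian $DZ(\bar\zeta)$ has norm $O(\rho)$ and trace $-3t$. Let $\Phi_j$ be the propagator of $\dot\Delta=DZ(\bar\zeta)\Delta$ from time $j$ to $j+1$. Then

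$$
\Phi_j=I+DZ(\bar\zeta_j)+O(\rho_j^2),\qquad\det\Phi_j=(z_{j+1}/z_j)^3.
$$

For $z>0$ define

$$
\Theta(t,z)\triangleq\int_0^\infty e^{t\sigma-z^2\sigma^2/4}\,d\sigma.
$$

The integrand of $Z^T\nabla\Theta$ is the $\sigma$-derivative of $(1-t\sigma)e^{t\sigma-z^2\sigma^2/4}$, so $Z^T\nabla\Theta=-1$. Differentiating this identity shows that $\ell(s)\triangleq\nabla\Theta(\bar\zeta(s))\in m^\perp$ solves $\dot\ell=-DZ(\bar\zeta)^T\ell$. Therefore

$$
\Phi_j^T\ell_{j+1}=\ell_j,\qquad\ell_{j+1}=\ell_j+O(\rho_j\|\ell_j\|). \tag{15}
$$

Explicitly, $\ell=z^{-2}(J_1(q),-J_2(q)/2)$, where $J_n(q)=\int_0^\infty\sigma^ne^{q\sigma-\sigma^2/4}d\sigma$. For $q\ge0$, completing the square gives $J_n\asymp\langle q\rangle^ne^{q^2}$. For $q\le0$, rescaling $\sigma$ by $\langle q\rangle$ gives $J_n\asymp\langle q\rangle^{-n-1}$. Hence

$$
W\triangleq\|\ell\|\rho^{3/2}\asymp z_*^{-1/2}e^{q|q|/2}\times\begin{cases}\langle q\rangle^{7/2},&q\ge0,\\ \langle q\rangle^{-1/2},&q\le0.\end{cases} \tag{16}
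$$

By (13), $\langle q_0\rangle e^{q_0^2}\le k$. It follows that

$$
W_0/W_k\asymp\langle q_0\rangle^4e^{q_0^2}\le Ck\log^{3/2}k. \tag{17}
$$

Put $\nu\triangleq W\langle q\rangle^{-3}=\|\ell\|z^3\rho^{-3/2}$. We claim that, for both $\varphi=W^2$ and $\varphi=\nu$,

$$
\varphi_k+\sum_{l=j}^{k-1}\rho_l\varphi_l\asymp\varphi_j,\qquad0\le j\le k. \tag{18}
$$

For the lower bound, sum the inequalities $\varphi_l-\varphi_{l+1}\le C\rho_l\varphi_l$. For the upper bound, (16) makes $\varphi$ comparable to an explicit continuous function of $q$. The logarithmic derivative of that function is at least $\langle q\rangle/2$ outside a fixed bounded interval, and is bounded inside it. Since $\rho\,ds=-2\langle q\rangle dq$, we get $\varphi_l\le C\varphi_j\exp(-\frac14\int_j^l\rho\,ds)$ for $l\ge j$. Summation proves (18).

Let $n_j\triangleq\ell_j/\|\ell_j\|$, and let $n_j^\perp$ be its rotation by $\pi/2$ in the plane. By (15), $\Phi_j$ is triangular in these frames, with first diagonal entry $\|\ell_j\|/\|\ell_{j+1}\|$. The determinant gives the second diagonal entry. Thus

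$$
\Phi_jn_j^\perp=\frac{\rho_{j+1}^{3/2}\nu_{j+1}}{\rho_j^{3/2}\nu_j}\,n_{j+1}^\perp,\qquad(n_{j+1}^\perp)^T\Phi_jn_j=O(\rho_j). \tag{19}
$$

Finally, set $\omega_j\triangleq(\nu_k+\sum_{l=j}^{k-1}\rho_l\nu_l)/\nu_j$. Then $\omega_j\asymp1$ by (18), and $\omega_{j+1}\nu_{j+1}=(\omega_j-\rho_j)\nu_j$.

**4. Noise along the reference trajectory.** Let $\bar y_0=0$. With $i=i^j$, define

$$
\bar y_{j+1}\triangleq\bar y_j-m_ig_i(\bar\zeta_j,\bar y_j),\qquad\Xi_j\triangleq-g_i(\bar\zeta_j,\bar y_j)\Pi e_i-Z(\bar\zeta_j),\qquad\xi_j\triangleq\ell_j^T\Xi_j.
$$

We have $|\bar y_{j+1}|\le\chi|\bar y_j|+C\rho_j^2$ and $\rho_{j+1}/\rho_j=1+O(\rho_0)$. By induction, $\bar y_j=O(\rho_j^2)$ on every sample path. Hence $\Xi_j=O(\rho_j^2)$ and $\xi_j^2=O(\rho_jW_j^2)$. Also $\mathbb E_j\Xi_j=0$, by (12).

Define the one-step variance and the remaining variance by

$$
v_j\triangleq\mathbb E_j\xi_j^2,\qquad V_j\triangleq W_k^2+\mathbb E_j\sum_{l=j}^{k-1}\xi_l^2,
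$$

and put $\kappa_j\triangleq v_j/V_j$ and $H_j\triangleq V_{j+1}/V_j-1$.

**Lemma 1.** *On every sample path:*

- *(a) $V_j\asymp W_j^2$ for $j\le k$;*
- *(b) $\kappa_j=O(\rho_j)$ for $j<k$, and $\kappa_j+\mathbb E_j\kappa_{j+1}\ge c\rho_j$ for $j\le k-2$;*
- *(c) $\mathbb E_jH_j=-\kappa_j$ and $H_j=O(\rho_j)$ for $j<k$.*

*Proof.* Let $S_j(y)$ be the standard deviation of $(\ell_j^Te_i)\,g_i(\bar\zeta_j,y)$ for uniform $i$, so that $v_j=S_j(\bar y_j)^2$. The three numbers $(\ell_j^Te_i)m_i$ sum to zero, and no $m_i$ vanishes. Their standard deviation is therefore at least $c\|\ell_j\|$. The triangle inequality gives

$$
S_j(y)+S_j(y')\ge c\|\ell_j\|\,|y-y'|.
$$

By (12), some $i$ has $|g_i(\bar\zeta_j,\bar y_j)|\ge\rho_j^2/2$. If this index is drawn, then $|\bar y_{j+1}-\bar y_j|\ge c\rho_j^2$. Moreover, $S_{j+1}(\bar y_{j+1})=S_j(\bar y_{j+1})+O(\|\ell_j\|\rho_j^3)$. Consequently

$$
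v_j+\mathbb E_jv_{j+1}\ge c\|\ell_j\|^2\rho_j^4=c\rho_jW_j^2,\qquad j\le k-2.
$$

Summing this bound and the upper bound $v_l\le C\rho_lW_l^2$, and using (18), proves (a). The term $l=k-1$ missing from the lower bound is $O(W_k^2)$. Part (b) follows on dividing by $V_j\asymp V_{j+1}$.

The first claim in (c) is the identity $\mathbb E_jV_{j+1}=V_j-v_j$. For the second, change $i^j$ and keep all other indices. For $l>j$, this changes $\bar y_l$ by $O(\chi^{l-j}\rho_j^2)$, and hence changes $\xi_l^2$ by $O(\chi^{l-j}\|\ell_l\|^2\rho_l^2\rho_j^2)$. Since $\|\ell_l\|\rho_l\le(1+C\rho_0)^{l-j}\|\ell_j\|\rho_j$, these changes sum to $O(\rho_jW_j^2)$. So the three possible values of $V_{j+1}$ lie within $O(\rho_jV_j)$ of their mean $V_j-v_j$. ∎

**5. Deviation from the reference trajectory.** Let $\mathcal U$ be the open ball of starting points with $\|u^0-\rho_0e_t\|<\rho_0^3$. It does not depend on $k$. Fix $x^0\in\mathcal U$, and let $\zeta^j,y^j$ be the coordinates of the actual iterate $x^j$. Put

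$$
\Delta_j\triangleq\zeta^j-\bar\zeta_j,\qquad X_j\triangleq\frac{\ell_j^T\Delta_j}{\sqrt{V_j}},\qquad Y_j\triangleq\frac{\omega_j\,(n_j^\perp)^T\Delta_j}{\rho_j^{3/2}}.
$$

By Lemma 1(a), $\|\Delta_j\|\asymp\rho_j^{3/2}(|X_j|+|Y_j|)$. In particular $X_0,Y_0=O(1)$.

Let $R_j\triangleq\log^2(1/\rho_j)$. Call a time $j\le k$ *regular* if $\max(|X_l|,|Y_l|)\le2R_l$ for all $l\le j$. Whether $j$ is regular depends only on $i^0,\dots,i^{j-1}$.

**Lemma 2.** *If $j$ is regular, then $y^j-\bar y_j=\tilde O(\rho_j^{5/2})$. If also $j<k$, then*

$$
X_{j+1}=\frac{X_j+D_j}{\sqrt{1+H_j}},\qquad Y_{j+1}=\Big(1-\frac{\rho_j}{\omega_j}\Big)Y_j+O(\rho_j|X_j|)+D_j', \tag{20}
$$

*where $D_j,D_j'=O(\rho_j^{1/2})$ and*

$$
\mathbb E_jD_j=\tilde O(\rho_j^{3/2}),\qquad\mathbb E_jD_j'=\tilde O(\rho_j^{3/2}),\qquad\mathbb E_jD_j^2=\kappa_j+\tilde O(\rho_j^{3/2}). \tag{21}
$$

*In particular, $X_{j+1}-X_j$ and $Y_{j+1}-Y_j$ are $O(\rho_j^{1/2})$.*

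*Proof.* We show by induction that $|y^l-\bar y_l|\le C_1\rho_l^{5/2}R_l$ for $l\le j$. This holds at $l=0$. If it holds at $l$, then $|y^l-\bar y_l|\le\rho_l^2$ for small $\rho_0$. So (11) applies with constants independent of $C_1$, and

$$
|y^{l+1}-\bar y_{l+1}|\le\chi|y^l-\bar y_l|+C\rho_l\|\Delta_l\|+C\rho_l^3\le(\chi C_1+C_2)\rho_l^{5/2}R_l.
$$

The quantity $\rho_l^{5/2}R_l$ changes by a factor $1+O(\rho_0)$ per step. Hence $C_1=2C_2/(1-\chi)$ closes the induction.

It follows that $g_i(\zeta^j,y^j)=g_i(\bar\zeta_j,\bar y_j)+\tilde O(\rho_j^{5/2})$. We also have $\bar\zeta_{j+1}=\bar\zeta_j+Z(\bar\zeta_j)+O(\rho_j^3)$. By (11),

$$
\Delta_{j+1}=\Phi_j\Delta_j+\Xi_j+r_j,\qquad r_j=\tilde O(\rho_j^{5/2}).
$$

The mean of $r_j$ is smaller. Indeed, by (11) and (12),

$$
\mathbb E_jr_j=Z(\zeta^j)-Z(\bar\zeta_j)-(\Phi_j-I)\Delta_j+O(\rho_j^3)=O\big(\|\Delta_j\|^2+\rho_j^2\|\Delta_j\|+\rho_j^3\big)=\tilde O(\rho_j^3).
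$$

Now (15), (19) and the identity for $\omega_{j+1}\nu_{j+1}$ give (20), with

$$
D_j=V_j^{-1/2}\ell_{j+1}^T(\Xi_j+r_j),\qquad D_j'=\omega_{j+1}\rho_{j+1}^{-3/2}(n_{j+1}^\perp)^T(\Xi_j+r_j).
$$

In both expressions the vector multiplying $\Xi_j+r_j$ is $O(\rho_j^{-3/2})$ and does not depend on $i^j$. This gives the bounds on $D_j$, $D_j'$ and their means. Finally, $D_j=\xi_j/\sqrt{V_j}+\tilde O(\rho_j)$, which gives the second moment. ∎

### 6.2 Proof of Theorems 1 and 2

We use an approximate Doob transform with a Gaussian kernel, followed by an exponential drift argument in the style of [15].

**Step 1: the steering law.** Put $\Gamma_j\triangleq V_j^{-1/2}e^{-X_j^2/2}$, and let $j<k$ be regular. By (20) and Lemma 1(c),

$$
X_{j+1}^2=X_j^2+2X_jD_j+D_j^2-X_j^2H_j+\tilde O(\rho_j^{3/2}).
$$

Expanding the exponential gives

$$
\frac{\Gamma_{j+1}}{\Gamma_j}=1-X_jD_j+\tfrac12(X_j^2-1)(D_j^2+H_j)+\tilde O(\rho_j^{3/2}).
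$$

By (21) and Lemma 1(c), the terms $\kappa_j$ cancel in the mean of $D_j^2+H_j$. Therefore

$$
\mathbb E_j\Gamma_{j+1}=\Gamma_j\big(1+\tilde O(\rho_j^{3/2})\big). \tag{22}
$$

Define a law $\mathbb Q_k$ on index sequences as follows. At a regular time $j<k$, the conditional law of $i^j$ has density

$$
\frac{\Gamma_{j+1}}{\mathbb E_j\Gamma_{j+1}}=1-X_jD_j+\tilde O(\rho_j) \tag{23}
$$

with respect to the uniform law. At all other times it is uniform. The density (23) is $1+\tilde O(\rho_0^{1/2})$. So, for any given $\eta\le1/6$, the law $\mathbb Q_k$ satisfies (4) when $\rho_0$ is small.

**Step 2: the drift under $\mathbb Q_k$.** Write $\mathbb E_j^{\mathbb Q}$ for conditional expectation under $\mathbb Q_k$. At a regular $j<k$, Lemma 1(c), (21) and (23) give

$$
\mathbb E_j^{\mathbb Q}D_j=-\kappa_jX_j+\tilde O(\rho_j^{3/2}),\qquad\mathbb E_j^{\mathbb Q}H_j=-\kappa_j+\tilde O(\rho_j^{3/2}),\qquad\mathbb E_j^{\mathbb Q}D_j'=O\big(\rho_j(1+|X_j|)\big).
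$$

Since $X_{j+1}-X_j=D_j-X_jH_j/2+\tilde O(\rho_j^{3/2})$, we obtain

$$
\begin{aligned}
\mathbb E_j^{\mathbb Q}(X_{j+1}-X_j)&=-\tfrac12\kappa_jX_j+\tilde O(\rho_j^{3/2}),\\
\mathbb E_j^{\mathbb Q}(Y_{j+1}-Y_j)&=-(\rho_j/\omega_j)Y_j+O\big(\rho_j(1+|X_j|)\big).
\end{aligned} \tag{24}
$$

Lemma 1(b) bounds $\kappa_j$ from below only over two steps, so we work at even times. Let $T$ be the first even $j\le k$ with $\max(|X_j|,|Y_j|)>R_j$, and let $T=\infty$ if there is none. By the increment bound in Lemma 2 and induction, every $j\le k$ with $j<T$ is regular.

Let $j\le k-2$ be even, with $j<T$. Then $j$ and $j+1$ are both regular. Each index has conditional probability at least $1/6$ under $\mathbb Q_k$, so Lemma 1(b) gives $\kappa_j+\mathbb E_j^{\mathbb Q}\kappa_{j+1}\ge c\rho_j$.

Apply (24) at $j$ and at $j+1$. Replacing $X_{j+1},Y_{j+1}$ by $X_j,Y_j$ on the right sides costs $O(\rho_j^{3/2})$. With Young's inequality, we find

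$$
\begin{aligned}
X_j\,\mathbb E_j^{\mathbb Q}(X_{j+2}-X_j)&\le\rho_j(C-cX_j^2),\\
Y_j\,\mathbb E_j^{\mathbb Q}(Y_{j+2}-Y_j)&\le\rho_j(C+CX_j^2-cY_j^2).
\end{aligned} \tag{25}
$$

**Step 3: steering succeeds.** Fix $c_0\in(0,1]$ with $c_0C\le c/2$ for the constants in (25). Put $U_j\triangleq(1+X_j^2+c_0Y_j^2)^{1/2}$.

As a function of $(X,Y)$, $e^U$ has gradient $e^U(X,c_0Y)/U$ and Hessian $O(e^U)$. The two-step increments are $O(\rho_j^{1/2})$. Taylor's formula and (25) give, for $j$ as above,

$$
\mathbb E_j^{\mathbb Q}e^{U_{j+2}}\le e^{U_j}\big(1+\rho_j(C-cU_j)\big)\le(1-\rho_j)e^{U_j}+C'\rho_j.
$$

The last inequality holds because $e^U(C+1-cU)$ is bounded above.

For even $j$ we have $\{T\ge j+2\}=\{T>j\}$. Since $U_0=O(1)$, induction yields $\mathbb E^{\mathbb Q}[e^{U_j}\mathbf 1\{T\ge j\}]\le C$ for all even $j\le k$. By Markov's inequality,

$$
\mathbb Q_k(T=j)\le Ce^{-\sqrt{c_0}R_j}\le C\rho_j^{5/4}.
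$$

By (14), the event $E_k\triangleq\{T=\infty\}$ satisfies $\mathbb Q_k(E_k)\ge1-C\rho_0^{1/4}\ge1/2$.

On $E_k$ the time $k$ is regular. Hence $\|\zeta^k\|=\rho_0+\tilde O(\rho_0^{3/2})$ and $y^k=O(\rho_0^2)$. Item 1 of Section 6.1 gives $\frac{\alpha^2\beta}3\Pi\nabla F(x^k)=-3Z(\zeta^k)+O(\rho_0^3)$. By (12),

$$
\|M_F(x^k)\|=\|\nabla F(x^k)\|\ge c\rho_0^2\qquad\text{on }E_k. \tag{26}
$$

**Step 4: the cost of steering.** The event $E_k$ depends only on the first $k$ indices. On $E_k$, by (22), (14), Lemma 1(a) and (17), their likelihood ratio satisfies

$$
\frac{d\mathbb Q_k}{d\mathbb P}=\frac{\Gamma_k}{\Gamma_0}\prod_{j<k}\frac{\Gamma_j}{\mathbb E_j\Gamma_{j+1}}\le C\frac{\Gamma_k}{\Gamma_0}\le Ce^{X_0^2/2}\sqrt{\frac{V_0}{V_k}}\le Ck\log^{3/2}k.
$$

Therefore $\mathbb P(E_k)\ge c/(k\log^{3/2}k)$.

**Step 5: conclusion.** Fix $\rho_0$, and let $k_0$ be such that Steps 1–4 apply to all $k\ge k_0$. From now on constants may depend on $\rho_0$, $x^0$ and $(\pi_k)$. Step 4 and (26) prove (3) for $k\ge k_0$.

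For smaller $k$, take any sample path in $E_{k_0}$. Stationary points are fixed, so (26) shows that $M_F(x^j)\ne0$ on this path for all $j\le k_0$. Its first $k_0$ indices have positive probability under every law satisfying (4). Decreasing $c$ thus extends (3) to all $k\ge2$. It also shows that $K_\epsilon\ge2$ for small $\epsilon$. Then (3) gives $K_\epsilon\log^{3/2}K_\epsilon\ge c^3/\epsilon$, which proves Theorem 1.

For Theorem 2, use the mixture $\mathbb Q=\sum_{k\ge k_0}w_k\mathbb Q_k$, with probability weights $w_k$ proportional to $\pi_k+2^{-k}$. Given any finite history, each conditional probability under $\mathbb Q$ is a weighted average of the corresponding ones under the $\mathbb Q_k$. So $\mathbb Q$ satisfies (4).

For $k\ge k_0$ we have $\mathbb Q(E_k)\ge w_k/2$, and (26) gives the required bound. The finitely many $k<k_0$ are handled as above. ∎

### 6.3 Proof of Theorem 3

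The proof combines a Lyapunov function for delays of the type used in [10,19] with Kurdyka's change of scale [18]. Constants now depend only on the instance and on $\tau,\gamma,\delta$.

For $|s|\le B$ and $p\in\mathbb R$, define the model decrease

$$
\psi(s,p)\triangleq\max_{|s+d|\le B}\Big\{-pd-\tfrac\mu2d^2-\lambda_0|s+d|+\lambda_0|s|\Big\}.
$$

If $d$ is the maximizer, strong concavity gives $\psi(s,p)\ge\mu d^2/2$. Testing $d/2$ in the problem for $\tilde p$ gives

$$
\psi(s,\tilde p)\ge\tfrac12\psi(s,p)+\tfrac\mu8d^2+\tfrac12(p-\tilde p)d\ge\tfrac12\psi(s,p)-\tfrac1{2\mu}(p-\tilde p)^2.
$$

Put $\psi_i(x)\triangleq\psi(x_i,\partial_if(x))$ and $\sigma_k\triangleq\|x^{k+1}-x^k\|$. Further define

$$
\Sigma_k\triangleq\sum_{l=k-\delta}^{k-1}\sigma_l^2,\qquad\tilde\psi_k\triangleq\psi_{i^k}(\tilde x^k),\qquad\mathcal E_k\triangleq\Sigma_k+\sum_i\psi_i(x^k).
$$

By B1, $\|x^k-\tilde x^k\|\le\sum_{l=k-\delta}^{k-1}\sigma_l$. By B3 and the perturbation inequality above, each of $\tilde\psi_k$ and $\psi_{i^k}(x^k)$ is at most twice the other plus $C\Sigma_k$. Also $\sigma_k^2\le2\gamma^2\tilde\psi_k/\mu$.

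The norm of the proximal gradient mapping is nondecreasing in its curvature parameter [2, Theorem 10.9]. Since $\mu\ge1$, this gives $\|M_F(x)\|\le\mu\|\hat x(x)-x\|$. Altogether,

$$
\|M_F(x^k)\|^2+\sigma_k^2\le C\mathcal E_k. \tag{27}
$$

**Descent.** Along any coordinate, $f$ is a quadratic with second derivative $2\le\mu$ plus a concave function. Using the convexity of $G$ and $\gamma\le1$, we get

$$
F(x^{k+1})-F(x^k)\le-\gamma\tilde\psi_k+L_f\sigma_k\|x^k-\tilde x^k\|\le-\gamma\tilde\psi_k+\tfrac{L_f}2(\delta\sigma_k^2+\Sigma_k).
$$

Choose $\Lambda>L_f$ with $2\gamma\delta\Lambda<\mu$, and let

$$
\mathcal L_k\triangleq F(x^k)+\frac\Lambda2\sum_{l=k-\delta}^{k-1}(l-k+\delta+1)\sigma_l^2.
$$

The weighted sum changes by $\delta\sigma_k^2-\Sigma_k$ at step $k$. Therefore

$$
\mathcal L_k-\mathcal L_{k+1}\ge\gamma\tilde\psi_k-\delta\Lambda\sigma_k^2+\tfrac{\Lambda-L_f}2\Sigma_k\ge c\big(\psi_{i^k}(x^k)+\Sigma_k\big). \tag{28}
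$$

Thus $\mathcal L_k$ never increases. By B2, with conditional probability at least $p_{\min}$ the drawn index maximizes $\psi_i(x^k)$. In that case $\mathcal L_k-\mathcal L_{k+1}\ge c\mathcal E_k$.

**The Łojasiewicz inequality.** Let $\bar F$ equal $F$ on $\mathcal X$ and $+\infty$ elsewhere, and let $\partial\bar F$ be its limiting subdifferential. The function $\bar F$ is subanalytic and continuous on its closed domain. For such a function, [3, Theorem 3.1] states that each critical point $\bar x$ has a neighborhood on which

$$
|\bar F(x)-\bar F(\bar x)|^\vartheta\le C\operatorname{dist}(0,\partial\bar F(x))
$$

for some $\vartheta<1$. Near a noncritical point, $\operatorname{dist}(0,\partial\bar F(x))$ is bounded away from zero. By compactness, there are a finite nonempty set $\mathcal V\subset\mathbb R$ and $\vartheta\in[1/2,1)$ such that

$$
\operatorname{dist}(F(x),\mathcal V)^\vartheta\le C\operatorname{dist}(0,\partial\bar F(x))\qquad\text{for all }x\in\mathcal X.
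$$

Apply this at $\hat x=\hat x(x^k)$. The optimality condition for (2) gives

$$
\operatorname{dist}(0,\partial\bar F(\hat x))\le C\|\hat x-x^k\|\le C\mathcal E_k^{1/2}.
$$

The definition of $\psi$ and the Lipschitz continuity of $\nabla f$ give $|F(\hat x)-F(x^k)|\le C\mathcal E_k$. Also $|\mathcal L_k-F(x^k)|\le C\mathcal E_k$. Since $\mathcal E_k$ is bounded and $2\vartheta\ge1$,

$$
\operatorname{dist}(\mathcal L_k,\mathcal V)\le C\mathcal E_k^{1/(2\vartheta)}. \tag{29}
$$

**Summation.** The function $\Psi(v)\triangleq\int_0^v\operatorname{dist}(w,\mathcal V)^{-\vartheta}dw$ is finite and increasing. If $\mathcal E_k>0$, then by (29) its integrand is at least a constant times $\mathcal E_k^{-1/2}$ on $[\mathcal L_k-c\mathcal E_k,\mathcal L_k]$. The descent estimate therefore gives

$$
\mathbb E\big[\Psi(\mathcal L_k)-\Psi(\mathcal L_{k+1})\big]\ge c\,p_{\min}\,\mathbb E\,\mathcal E_k^{1/2}.
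$$

Every $\mathcal L_k$ lies between $\min_{\mathcal X}F$ and $\max_{\mathcal X}F$. Summing over $k$ and using (27) proves (5).

By (5), almost every path has finite length and satisfies $M_F(x^k)\to0$. This proves (a). Part (b) is Markov's inequality, summed over $k$.

Since $M_F$ is bounded on $\mathcal X$, the squared residuals are also summable in expectation. Finally,

$$
\frac{\epsilon K_\epsilon}2\le\sum_{k\ge\lfloor K_\epsilon/2\rfloor}\mathbb E\|M_F(x^k)\|^2.
$$

As $\epsilon\to0$, either $K_\epsilon$ stays bounded or the right side tends to zero. In both cases $K_\epsilon=o(1/\epsilon)$, which proves (c). ∎
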